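# Deterministic approximation of the error between read-once branching programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two read-once branching programs can be tested for equivalence in randomized polynomial time, but no efficient deterministic test is known. We remove the randomness when a small error is tolerated. Given read-once branching programs or, more generally, d-DNNF circuits $f$ and $g$ of size $s$ over $n$ variables, we estimate the number of their common satisfying assignments to within $\varepsilon\sqrt{\sharp f\cdot\sharp g}$. The algorithm is deterministic and takes time $s^{O(\log^2 n)}\varepsilon^{-O(\log n)}$. The two programs may read their variables in unrelated, input-dependent orders. Within the same time we either find an assignment on which they differ or certify that there are at most $\varepsilon(\sharp f+\sharp g)$ such assignments. The method also estimates the acceptance probability of any syntactic read-twice branching program, oblivious or not, to within an additive $\varepsilon$. We obtain deterministic approximate tests for monotonicity and for relevance of variables, and observe that exact monotonicity of read-once branching programs is co-NP-complete.

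*Keywords:* Branching programs; Representations of Boolean functions; Derandomization; Approximate counting

## 1. Introduction

Read-once branching programs (ROBPs, also called free binary decision diagrams) generalize decision trees and ordered binary decision diagrams (OBDDs). They retain one of the most useful features of those schemes: the number $\sharp f$ of satisfying assignments is easy to compute. The same holds for the d-DNNF circuits used in knowledge compilation [7].

The situation changes when two representations must be compared. Mehta and Raghavan [17] tabulated the complexity of basic operations on ROBPs. In their table equivalence has only a randomized algorithm, and monotonicity and relevance of variables are marked open. All three ask about two programs at once, since the last two compare the projections of one program under $x=0$ and $x=1$. Table 1 shows these operations together with our results.

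**Table 1.** Operations on read-once branching programs

| Operation | Exactly | Deterministically, with error $\varepsilon$ |
|---|---|---|
| Counting assignments satisfying two programs | NP-hard [11] | Quasi-polynomial time (Theorem 1) |
| Deciding equivalence | co-RP [1] | Quasi-polynomial time (Theorem 3) |
| Deciding relevance of a variable | RP, by [1] | Quasi-polynomial time (Theorem 4) |
| Deciding monotonicity | co-NP-complete (Proposition 4) | Quasi-polynomial time (Theorem 4) |

The algorithm of [17] finds a decision tree that approximates a given ROBP, and its guarantee is certain rather than probable. It can compute the error $\mathrm{err}(f,g)$, the number of assignments on which $f$ and $g$ differ, because one of the two functions is a tree. This suggests the following problem.

*Given two read-once branching programs $f$ and $g$, determine $\mathrm{err}(f,g)$ without using randomness.*

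Computing this number exactly is NP-hard. Deciding deterministically whether it is zero amounts to derandomizing the test of Blum, Chandra and Wegman [1] from 1980, and we do not achieve that. We solve the following relaxation.

*Given two read-once branching programs and a tolerance $\varepsilon$, determine their error to within $\varepsilon$ without using randomness, and exhibit a disagreement whenever the error exceeds the tolerance.*

Our algorithms take time $s^{O(\log^2 n)}\varepsilon^{-O(\log n)}$ on inputs of size $s$ over $n$ variables. They compute:

1. for two ROBPs or d-DNNF circuits, the number $\sharp(f\wedge g)$ to within $\varepsilon\sqrt{\sharp f\cdot\sharp g}$;
2. for the same inputs, $\mathrm{err}(f,g)$ to within $\varepsilon(\sharp f+\sharp g)$, and a disagreement if the error is larger than this;
3. for a syntactic read-twice branching program $B$, the number $\sharp B$ to within $\varepsilon 2^n$.

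No relation between the variable orders of the two inputs is assumed, and neither need have a fixed order. The tolerance in the first two items scales with the functions, so it remains informative when only an exponentially small fraction of the assignments is satisfying. An approximation of $\sharp(f\wedge g)$ to within a multiplicative factor would decide an NP-complete problem.

Earlier deterministic results need an order restriction or take exponential time. Fortune, Hopcroft and Schmidt [11] decide equivalence in polynomial time when one program is ordered, and Gurjar, Korwar, Saxena and Thierauf [13] test identities among a constant number of ordered algebraic programs. The randomized test of [1] extends to d-DNNF [6], while deterministic equivalence for both ROBPs and d-DNNF is listed as unknown in [7].

Pseudorandom generators with polylogarithmic seed are known for a single read-once program in an unknown or adaptive order [10, 5]. They are not known to fool the conjunction of two. For oblivious read-twice programs with a known reading sequence, the generator of Gurjar and Volk [14] gives time $2^{\tilde O(\sqrt n)}$. The generator of Impagliazzo, Meka and Zuckerman [15] applies to all branching programs, but its seed length $s^{1/2+o(1)}$ is useful only for $s<n^2$. For syntactic read-twice programs, Nagao, Seto and Teruyama [18] decide satisfiability in time $2^{(1-c)n}s^{O(1)}$ for a constant $c>0$. We know of no published deterministic algorithm for any of the three items above that takes time $2^{o(n)}$ for all inputs of polynomial size. With randomness all three are easy by sampling; see Van den Nest [20] for the kind of guarantee in the first.

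Our method cuts the programs into a constant number of short pieces, as in the lower bound of Borodin, Razborov and Smolensky [2]. It then replaces the average over the variables shared by two pieces with a small weighted sample. The weights are those of approximate matrix multiplication [8], and the sample is chosen greedily as in Jones's lemma [16]. Two observations turn these tools into an algorithm.

First, the squared error of such a sample is a combination of instances of the original problem on half as many variables. A sample can therefore be found recursively.

Second, knowing a squared error to accuracy $\delta$ controls the error only to accuracy $\sqrt\delta$. Over $\log n$ levels of recursion this loss would make the running time exponential. We sample two separate parts at once and combine three estimates so that only the *product* of the two errors remains. Cancelling first-order errors is a familiar device in the derandomization of ordered read-once programs [4]. Here it is what keeps the recursion quasi-polynomial.

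Section 2 gives definitions and the properties of the representations that we use. Section 3 presents the counting algorithm. Section 4 applies it to equivalence, relevance, monotonicity and decision tree approximation. Section 5 lists open problems.

## 2. Preliminaries

For a partial assignment $\alpha$, the projection of $f$ under $\alpha$ is written $f_\alpha$. The empty partial assignment is $\lambda$. All expectations are over independent uniform bits, and $\mathrm E_X$ averages only over the variables in $X$. For real-valued functions we put $\langle F,G\rangle=\mathrm E[FG]$ and $\|F\|=\langle F,F\rangle^{1/2}$. Thus $\|f\|^2=\mathrm E f$ for Boolean $f$. We say that $g$ is an *$\varepsilon$-approximation* of $f$ if $\mathrm{err}(f,g)\le\varepsilon2^n$.

In all running times, $s$ bounds the size of the input, $s\ge n\ge2$, and $1/\varepsilon$ is an integer. Logarithms are to base 2.

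We consider two representation classes.

1. *Branching programs.* A branching program is a rooted directed acyclic graph with leaves labeled 0 and 1. Each other node tests a variable and has one outgoing edge for each value. The program is *read-once* (*read-twice*) if every path in the graph tests each variable at most once (twice). This is the syntactic definition: it also constrains paths that no assignment follows.

2. *d-DNNF circuits.* These are circuits of binary AND and OR gates over literals and constants. Let $\mathrm{var}(v)$ be the set of variables at the leaves below gate $v$. The children of an AND gate have disjoint variable sets, and the children of an OR gate are never true together. The circuit is *smooth* if the children of each OR gate have the same variable set.

The size of a representation is its number of nodes. An ROBP becomes a d-DNNF of linear size when each node is written as $(\bar x\wedge g_0)\vee(x\wedge g_1)$. A d-DNNF can be made smooth, with all $n$ variables below its output, by inserting factors $x\vee\bar x$. Its size is then $O(ns)$.

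One algorithm will serve both classes, so we isolate what it needs. A *piece* $P$ is a representation of a Boolean function with two attached items:

- a multiset $\tau(P)$ of variables, its *type*, which contains every variable on which the function depends;
- a number $m(P)$, its *mass*.

The *degree* $\deg P$ is the number of elements of $\tau(P)$, counted with multiplicity.

We call a class of pieces *splittable* if it is closed under injective renaming of variables, which preserves size and mass, contains the constant 1 with empty type and mass 1, and supports evaluation and the following operations in polynomial time.

**(S1) Mass.** The rational number $m(P)$ can be computed, and $m(P)\ge\mathrm E P$.

**(S2) Projection.** For $x\in\tau(P)$ and $b\in\{0,1\}$, the function $P_{x=b}$ is a piece of size at most $|P|$. Its type is $\tau(P)$ with all copies of $x$ removed, and
$$m(P)=\tfrac12\big(m(P_{x=0})+m(P_{x=1})\big).$$
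For $x\notin\tau(P)$ we put $P_{x=b}=P$.

**(S3) Splitting.** If $\deg P\ge2$, then $P=\sum_v P'_vP''_v$ as an integer-valued function, with at most $|P|$ terms. Each factor is a piece of size at most $3|P|$ and degree at most $\frac23\deg P$. Moreover
$$\tau(P'_v)+\tau(P''_v)=\tau(P),\qquad m(P'_v)\,m(P''_v)\le m(P).$$

**(S4) Merging.** If the types of $P$ and $Q$ share no variable, then $PQ$ is a piece of size at most $|P|+|Q|+1$, type $\tau(P)+\tau(Q)$ and mass $m(P)m(Q)$.

**Proposition 1.** *Smooth d-DNNF circuits form a splittable class, with $\tau(P)=\mathrm{var}(P)$ and $m(P)=\mathrm EP$.*

**Proof.** The mass is computed from the leaves upward, by adding at OR gates and multiplying at AND gates. Projection replaces literals by constants, and merging adds one AND gate. This gives (S1), (S2) and (S4).

For (S3) we use the standard balanced decomposition (cf. [19, 3]). Let $d=\deg P\ge2$, and call a gate *large* if it has more than $2d/3$ variables. The output is large and no leaf is. Both children of a large OR gate are large, and we call both *main*. At a large AND gate, the *main* child is the one with more variables, ties being broken arbitrarily. Let $F$ be the set of gates that are not large but are main children of large gates. Each $v\in F$ is the main child of a large AND gate, so
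$$d/3<|\mathrm{var}(v)|\le 2d/3 .$$

Fix $v\in F$. Define a nonnegative integer-valued function $g^v$ for each gate $g$ that is large or in $F$.

- For $g\in F$, it is 1 if $g=v$ and 0 otherwise.
- For a large OR gate with children $g_1,g_2$, it is $g_1^v+g_2^v$.
- For a large AND gate with main child $g_1$ and other child $g_2$, it is $g_1^v\cdot g_2$.

Induction gives $g=\sum_{v\in F}g^v\cdot v$. Unsatisfiable gates $v$ are recognized by their mass, and we drop their terms.

For a remaining $v$, we have $g^v=0$ unless $v$ can be reached from $g$ through main children. Delete the gates from which it cannot, and drop any term whose output is deleted. Every surviving $g^v$ has variable set $\mathrm{var}(g)\setminus\mathrm{var}(v)$. So the circuit for $P^v$ is smooth and its products have disjoint variable sets.

Suppose that both summands of some $g_1^v+g_2^v$ were positive on one assignment. Extending it by a satisfying assignment of $v$ would make $g_1$ and $g_2$ true together, which is impossible. Hence $P^v$ is a smooth d-DNNF. It has size at most $2|P|+1$ and degree less than $2d/3$.

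Take $P'_v=P^v$, and let $P''_v$ be the subcircuit at $v$. Their variables are disjoint and $P'_vP''_v\le P$, so $m(P'_v)m(P''_v)\le m(P)$. □

For branching programs it is convenient to delete the leaf 0 and let a missing edge mean rejection. A *regular program of type $\tau$* is such a program in which every path from the root to the leaf 1 tests exactly the multiset $\tau$. A program with no such path is regular of every type.

**Proposition 2.** *Regular programs form a splittable class, with $m(P)=1$. A read-twice program of size $s$ can be converted in polynomial time to an equivalent regular program of size $O(ns)$ whose type contains each variable exactly twice.*

**Proof.** Property (S1) is immediate. Projection bypasses the nodes that test the assigned variable. Merging identifies the leaf of one program with the root of the other.

To split a program of degree $d\ge2$, first discard all nodes that lie on no path from the root to the leaf. All paths from the root to a given node $v$ then test the same multiset, since they can be completed by a common path to the leaf. For each $v$ at depth $\lfloor d/2\rfloor$, let $P'_v$ consist of the paths from the root to $v$, and let $P''_v$ be the program rooted at $v$. An accepting computation passes through exactly one such $v$. Since $\lceil d/2\rceil\le 2d/3$, this proves (S3).

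For the conversion, discard useless nodes in the same way. Let $\tau_v$ contain each variable as many times as it is tested, at most, on a path leading to $v$. For the leaf, let $\tau_v$ instead contain every variable twice. If an edge leads from a node $u$ testing $x$ to a node $v$, then $\tau_v$ contains $\tau_u+\{x\}$. Insert on this edge a chain of dummy tests of the difference, which has at most $2n$ elements. If the root is itself the leaf 1, use a single chain of $2n$ dummy tests. □

We need the following case of Finner's inequality [9].

**Proposition 3.** *If $F_1,\dots,F_r$ are real functions and each variable is an argument of at most two of them, then $|\mathrm E\prod_jF_j|\le\prod_j\|F_j\|$.*

**Proof.** We may assume that the functions are nonnegative. Average over one variable $x$. By the Cauchy–Schwarz inequality, the expectation does not decrease if each of the at most two functions containing $x$ is replaced by $(\mathrm E_xF_j^2)^{1/2}$. The replacement preserves norms and removes $x$. Repeat for every variable. □

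The last proposition of this section explains why an error must be allowed in the last row of Table 1. Its proof is a monotone version of the usual reduction for containment of ordered programs [11].

**Proposition 4.** *Deciding whether an ROBP is monotone is co-NP-complete.*

**Proof.** A violating pair of assignments certifies non-monotonicity, so the problem is in co-NP.

Given a CNF formula $\varphi$, introduce a separate variable for each occurrence of a literal. Let $f$ say that every clause has an occurrence set to 1. Let $g$ say that some variable of $\varphi$ has both a positive and a negative occurrence set to 1. Both functions are monotone. Both have ROBPs of linear size, reading clause by clause and variable by variable, respectively. The function $f\wedge\neg g$ is satisfiable exactly when $\varphi$ is.

Now test a new variable, and continue with $f$ if it is 0 and with $g$ if it is 1. This ROBP is monotone exactly when $f\le g$, that is, when $\varphi$ is unsatisfiable. □

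## 3. Estimating the value of a network

Fix a splittable class. A *network* $N=(P_1,\dots,P_r)$ is a list of pieces in which every variable that occurs has total multiplicity exactly two. A network on $n$ variables thus has total degree $2n$. Its *value* and *mass* are
$$Z(N)=\mathrm E\prod_iP_i,\qquad m(N)=\prod_i m(P_i).$$
By Proposition 3 and (S1), $Z(N)\le\sqrt{m(N)}$. The projection $N_\alpha$ applies $\alpha$ to every piece, and is again a network.

Procedure *ESTIMATE* takes a network of at most four pieces and returns its value to within $\varepsilon\sqrt{m(N)}$. It uses two subroutines, *REDUCE* and *SAMPLE*. All three appear in Fig. 1, with the following notation.

**Expansion.** Let $N$ have $n>4$ variables and at most four pieces, each of size at most $S$. As long as some piece has degree greater than $n/4$, split it by (S3) and multiply out. Such a piece has degree at least 2. Since $(2/3)^6\cdot2n<n/4$, no piece results from more than six successive splits. We obtain networks $N_1,\dots,N_L$ with
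$$Z(N)=\sum_{i=1}^LZ(N_i),\qquad m(N_i)\le m(N),\qquad L\le(3^6S)^{252}. \tag{1}$$
Each $N_i$ has at most 256 pieces, of degree at most $n/4$ and size at most $3^6S$.

**Cells.** The *cell* $\{i,j\}$ of a network is the set of variables whose two occurrences lie in $P_i$ and $P_j$; here $i=j$ is allowed. Each $N_i$ has at most $q_0=256\cdot257/2$ nonempty cells. Two cells are *separated* if their index sets are disjoint. A cell determines a pair of pieces $(P,Q)$. If $i=j$, we take $P=P_i$ and let $Q$ be the constant 1.

**Conditional averages.** Let $(P,Q)$ be such a pair, with $\mu=m(P)m(Q)>0$. Let $X$ be the set of variables having both occurrences within $P$ and $Q$, and let $Y$ be the set of their other variables. Each variable of $Y$ occurs in exactly one of the two pieces. For a partial assignment $\alpha$ to $X$ put
$$\rho(\alpha)=\frac12\left(\frac{m(P_\alpha)}{m(P)}+\frac{m(Q_\alpha)}{m(Q)}\right),\qquad T_\alpha=\frac{\mathrm E_X[P_\alpha Q_\alpha]}{\rho(\alpha)} .$$
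Here $T_\alpha$ is a function of $Y$, defined when $\rho(\alpha)>0$. We have $\rho(\lambda)=1$, so $T_\lambda=\mathrm E_X[PQ]$. The inequality of arithmetic and geometric means gives
$$m(P_\alpha)\,m(Q_\alpha)\le\rho(\alpha)^2\mu. \tag{2}$$

**Doubling.** Let $D(\alpha,\beta)$ be the list $(P_\alpha,Q_\alpha,P'_\beta,Q'_\beta)$, where the primes mean that the variables of $X$ not assigned by $\beta$ are renamed to fresh ones. The variables of $Y$ are not renamed. Every variable occurs exactly twice, so $D(\alpha,\beta)$ is a network of four pieces. By its definition and (2),
$$Z(D(\alpha,\beta))=\rho(\alpha)\rho(\beta)\langle T_\alpha,T_\beta\rangle,\qquad \sqrt{m(D(\alpha,\beta))}\le\rho(\alpha)\rho(\beta)\mu. \tag{3}$$
If $P$ and $Q$ have degree at most $n/4$, this network has total degree at most $n$, and so has at most $n/2$ variables.

```
ESTIMATE(network N, ε)
01. n ← number of variables of N;
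02. if n ≤ 4 then return Z(N), computed by enumeration;
03. expand N into N_1, ..., N_L; if L = 0 then return 0;
04. δ ← ε / (3^(q_0+1) · L);
05. return Σ_i REDUCE(N_i, δ, n).

REDUCE(network N, δ, n)
06. if m(N) = 0 then return 0;
07. if no two nonempty cells are separated then
08.    merge pieces to get a network N* of at most four pieces;
09.    return ESTIMATE(N*, δ);
10. choose two separated nonempty cells, with pairs
       (P_1,Q_1), (P_2,Q_2) and weight functions ρ_1, ρ_2;
11. (α_1..α_M) ← SAMPLE(P_1, Q_1, δ, n);
    (β_1..β_M) ← SAMPLE(P_2, Q_2, δ, n);
12. z_1  ← average over i of REDUCE(N_{α_i}, δ, n) / ρ_1(α_i);
13. z_2  ← average over j of REDUCE(N_{β_j}, δ, n) / ρ_2(β_j);
14. z_12 ← average over i,j of
              REDUCE(N_{α_i β_j}, δ, n) / (ρ_1(α_i) ρ_2(β_j));
15. return z_1 + z_2 − z_12.

SAMPLE(pieces P, Q, δ, n)
16. M ← ⌈8/δ⌉;  η ← δ/(8n);
17. let K(α,β) denote ESTIMATE(D(α,β), η) / (ρ(α) ρ(β));
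18. for j = 0 to M − 1 do
19.    γ ← λ;
20.    foreach variable x in X do
21.       among the extensions γ' of γ by a value for x with
          ρ(γ') > 0, let γ be one that minimizes
          Σ_{i=1..j} (K(α_i, γ') − K(λ, γ'));
22.    α_{j+1} ← γ;
23. return (α_1, ..., α_M).
```

**Fig. 1.** Algorithm *ESTIMATE*. The merging in line 8 is described in the proof of Lemma 2.

We prove correctness by induction on $n$. Lemmas 1 and 2 form the induction step. In both, we assume that *ESTIMATE* meets its guarantee on all networks of at most four pieces and at most $n/2$ variables.

**Lemma 1.** *Let $P$ and $Q$ have degree at most $n/4$ and let $\mu>0$. Then SAMPLE returns total assignments $\alpha_1,\dots,\alpha_M$ to $X$, all with $\rho(\alpha_i)>0$, such that*
$$\Big\|\frac1M\sum_{i=1}^MT_{\alpha_i}-T_\lambda\Big\|^2\le\delta\mu .$$

**Proof.** We first record three facts.

(a) *$\|T_\alpha\|^2\le\mu$.* For each assignment to $Y$, the Cauchy–Schwarz inequality gives
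$$(\mathrm E_X[P_\alpha Q_\alpha])^2\le\mathrm E_X[P_\alpha]\cdot\mathrm E_X[Q_\alpha].$$
The two factors depend on disjoint subsets of $Y$. Their product therefore has expectation $\mathrm EP_\alpha\cdot\mathrm EQ_\alpha$, which is at most $\rho(\alpha)^2\mu$ by (S1) and (2).

(b) *If $x\in X$ is unassigned in $\gamma$, then $T_\gamma$ is a convex combination of the functions $T_{\gamma'}$ considered in line 21.* Let $\gamma_0,\gamma_1$ be the two extensions. By (S2), $\rho(\gamma)$ is the average of $\rho(\gamma_0)$ and $\rho(\gamma_1)$. Likewise $\mathrm E_X[P_\gamma Q_\gamma]$ is the average of the two corresponding functions. An extension with $\rho=0$ contributes the zero function, by (S1). So the coefficients are $\rho(\gamma_b)/(2\rho(\gamma))$, and they sum to 1.

(c) *$|K(\alpha,\beta)-\langle T_\alpha,T_\beta\rangle|\le\eta\mu$.* This follows from (3) and the induction hypothesis, because $D(\alpha,\beta)$ has at most $n/2$ variables.

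Let $R_j=\sum_{i=1}^j(T_{\alpha_i}-T_\lambda)$. By (c), the sum in line 21 is within $2j\eta\mu$ of $\langle R_j,T_{\gamma'}\rangle$. By (b), some allowed extension has $\langle R_j,T_{\gamma'}\rangle\le\langle R_j,T_\gamma\rangle$. Each execution of line 21 therefore increases $\langle R_j,T_\gamma\rangle$ by at most $4j\eta\mu$. Since $|X|\le n$,
$$\langle R_j,T_{\alpha_{j+1}}-T_\lambda\rangle\le4jn\eta\mu .$$
Together with (a), this gives
$$\|R_{j+1}\|^2\le\|R_j\|^2+8jn\eta\mu+4\mu .$$
Summing over $j<M$, we get $\|R_M/M\|^2\le(4n\eta+4/M)\mu\le\delta\mu$. □

**Lemma 2.** *Let $N$ have at most $q$ nonempty cells, and let all its pieces have degree at most $n/4$. Then $\mathit{REDUCE}(N,\delta,n)$ returns $Z(N)$ to within $e_q\,\delta\sqrt{m(N)}$, where $e_q=(3^{q+1}-1)/2$.*

**Proof.** We use induction on $q$. Note that $e_0=1$ and $e_q=3e_{q-1}+1$. If $m(N)=0$, then $Z(N)=0$ and line 6 is correct.

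Suppose that no two nonempty cells are separated, which includes the case $q=0$. Their index sets have size one or two and intersect pairwise. So they either have a common element or are the three sides of a triangle.

- If they have a common element $i$, every variable occurs in $P_i$, and there are at most $n/4$ variables. The other pieces pairwise share no variable, so (S4) merges them into one.
- In the case of a triangle, all occurrences lie in three pieces, so there are at most $3n/8$ variables. The other pieces have empty type, and we merge them into one.

In either case $N^*$ has at most four pieces and at most $n/2$ variables, and it has the same value and mass as $N$. Line 9 thus has error at most $\delta\sqrt{m(N)}$.

Now suppose that line 10 is reached. For $k=1,2$, let $X_k$ and $\mu_k$ belong to the $k$th pair, and let $U_k=\mathrm E_{X_k}[P_kQ_k]$. Let $\widetilde U_k$ be the sample average of Lemma 1 for that pair. Let $H$ be the product of the pieces in neither pair. The variables of $X_k$ occur only in the $k$th pair, so $Z(N)=\mathrm E[U_1U_2H]$. We use the identity
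$$U_1U_2=\widetilde U_1U_2+U_1\widetilde U_2-\widetilde U_1\widetilde U_2+(U_1-\widetilde U_1)(U_2-\widetilde U_2). \tag{4}$$

Consider the last term. Each variable is an argument of at most two among $U_1-\widetilde U_1$, $U_2-\widetilde U_2$ and the pieces of $H$. Proposition 3, Lemma 1 and (S1) give
$$\big|\mathrm E[(U_1-\widetilde U_1)(U_2-\widetilde U_2)H]\big|\le\sqrt{\delta\mu_1}\sqrt{\delta\mu_2}\prod_{P\text{ in }H}\sqrt{m(P)}=\delta\sqrt{m(N)}. \tag{5}$$

For the first term of (4),
$$\mathrm E[\widetilde U_1U_2H]=\frac1M\sum_{i=1}^M\frac{Z(N_{\alpha_i})}{\rho_1(\alpha_i)} .$$
The assignment $\alpha_i$ empties the first chosen cell and creates no new cell, so $N_{\alpha_i}$ has at most $q-1$ nonempty cells. By (2), $\sqrt{m(N_{\alpha_i})}\le\rho_1(\alpha_i)\sqrt{m(N)}$. The division by $\rho_1(\alpha_i)$ is thus offset by the smaller mass. By induction, $z_1$ is within $e_{q-1}\delta\sqrt{m(N)}$ of $\mathrm E[\widetilde U_1U_2H]$.

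The same bound holds for $z_2$ and $\mathrm E[U_1\widetilde U_2H]$. It also holds for $z_{12}$ and $\mathrm E[\widetilde U_1\widetilde U_2H]$, since
$$\sqrt{m(N_{\alpha_i\beta_j})}\le\rho_1(\alpha_i)\rho_2(\beta_j)\sqrt{m(N)} .$$
Adding these three errors to (5) gives $(3e_{q-1}+1)\delta\sqrt{m(N)}$. □

**Lemma 3.** *For every network $N$ of at most four pieces, $\mathit{ESTIMATE}(N,\varepsilon)$ returns $Z(N)$ to within $\varepsilon\sqrt{m(N)}$.*

**Proof.** We use induction on the number $n$ of variables. For $n\le4$ the answer is exact. Otherwise, (1) and Lemma 2 bound the error by $L\,e_{q_0}\delta\sqrt{m(N)}$, which is at most $\varepsilon\sqrt{m(N)}$ by line 4. □

**Lemma 4.** *On a network with $n\ge2$ variables and at most four pieces, each of size at most $S$, ESTIMATE takes time $(nS)^{O(\log^2n)}\varepsilon^{-O(\log n)}$.*

**Proof.** Consider one invocation, and count its work outside the nested calls of *ESTIMATE*. By (1), both $L$ and $M$ are at most $(nS/\varepsilon)^{O(1)}$. The recursion of *REDUCE* has depth at most the constant $q_0$ and branching at most $M^2+2M$. Each of its nodes makes $O(nM^2)$ calls of *ESTIMATE*.

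Hence there is a constant $c$ such that the invocation performs at most $(nS/\varepsilon)^c$ operations and nested calls. Each nested call has

- at most $n/2$ variables,
- pieces of size at most $cS$, and
- a tolerance of at least $\varepsilon/(nS)^c$.

The third point holds because the tolerances $\delta$ and $\eta$ are linear in $\varepsilon$.

The depth of nesting is at most $\log n$. At every depth the pieces therefore have size at most $Sn^{O(1)}$, and the tolerance is at least $\varepsilon/(nS)^{O(\log n)}$. The total number of operations is at most
$$\big((nS)^{O(\log n)}/\varepsilon\big)^{O(\log n)} .$$

All arithmetic is on rationals and can be done exactly. The masses and weights have polynomial bit length. Each returned value is a linear combination of values returned by subcalls, with coefficients formed from these weights and from $1/M$. Its bit length is thus polynomial in the total number of operations, which leaves the bound unchanged. □

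**Theorem 1.** *Given two ROBPs or d-DNNF circuits $f$ and $g$ of size at most $s$ over $n$ variables, we can compute a number $E$ with*
$$|E-\sharp(f\wedge g)|\le\varepsilon\sqrt{\sharp f\cdot\sharp g}$$
*deterministically in time $s^{O(\log^2n)}\varepsilon^{-O(\log n)}$.*

**Proof.** Convert both inputs to smooth d-DNNFs containing all $n$ variables. By Proposition 1, the pair $(f,g)$ is a network in a splittable class. Its value is $\sharp(f\wedge g)/2^n$ and its mass is $\sharp f\cdot\sharp g/4^n$. Apply Lemmas 3 and 4, and multiply the result by $2^n$. □

**Theorem 2.** *Given a syntactic read-twice branching program $B$ of size at most $s$ over $n$ variables, we can compute a number $E$ with $|E-\sharp B|\le\varepsilon2^n$ deterministically in time $s^{O(\log^2n)}\varepsilon^{-O(\log n)}$.*

**Proof.** Proposition 2 converts $B$ to a network consisting of a single piece, with value $\sharp B/2^n$ and mass 1. Apply Lemmas 3 and 4. □

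## 4. Approximate tests for equivalence, relevance and monotonicity

The estimates of the previous section can be used to find assignments as well as to count them. The resulting tests have no probability of failure. Each returns either an explicit witness or a bound that is certain to hold.

**Theorem 3.** *Let $f$ and $g$ be ROBPs or d-DNNF circuits of size at most $s$ over $n$ variables. In deterministic time $s^{O(\log^2n)}\varepsilon^{-O(\log n)}$ we can*

1. *compute $\mathrm{err}(f,g)$ to within $\varepsilon(\sharp f+\sharp g)$, and*
2. *either find an assignment on which $f$ and $g$ differ, or certify that $\mathrm{err}(f,g)\le\varepsilon(\sharp f+\sharp g)$.*

*In particular, within this time bound we can find a disagreement or certify that $g$ is an $\varepsilon$-approximation of $f$.*

**Proof.** We have $\mathrm{err}(f,g)=\sharp f+\sharp g-2\,\sharp(f\wedge g)$, and the first two terms can be computed exactly. Since $2\sqrt{\sharp f\cdot\sharp g}\le\sharp f+\sharp g$, Theorem 1 proves the first part.

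For the second part, if $\sharp f+\sharp g=0$ there is nothing to prove. Otherwise put
$$r(\alpha)=\frac{\Pr[f_\alpha\ne g_\alpha]}{\mathrm Ef_\alpha+\mathrm Eg_\alpha}$$
whenever the denominator is positive. The denominator can be computed exactly, and the first part estimates $r(\alpha)$ to within $\varepsilon/(2n)$. When one more variable is assigned, $r(\alpha)$ is a convex combination of the values of $r$ at the extensions where it is defined.

Assign the variables one at a time, always taking such an extension with the largest estimate. Each step decreases $r$ by at most $\varepsilon/n$. The final total assignment $\alpha$ therefore has $r(\alpha)\ge r(\lambda)-\varepsilon$. If $f(\alpha)\ne g(\alpha)$, output $\alpha$. Otherwise $r(\alpha)=0$, so $r(\lambda)\le\varepsilon$, which is the required bound.

The last statement follows on replacing $\varepsilon$ by $\varepsilon/2$. □

**Lemma 5.** *Given a read-twice program $B$, within the time bound of Theorem 2 we can either find a satisfying assignment or certify that $\mathrm EB\le\varepsilon$.*

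**Proof.** Projections of $B$ are read-twice. Assign the variables one at a time. At each step use Theorem 2 with tolerance $\varepsilon/(2n)$, and take the value with the larger estimated acceptance probability. Each step loses at most $\varepsilon/n$. If the final assignment is rejected, then $\mathrm EB\le\varepsilon$. □

An *edge* is a pair of assignments that differ in one variable. It is *violated* by $f$ if $f$ is 1 at its lower end and 0 at its upper end. We use the following theorem of Goldreich, Goldwasser, Lehman, Ron and Samorodnitsky [12]: if a Boolean function of $n$ variables violates at most $\varepsilon2^{n-1}$ edges, then some monotone function is an $\varepsilon$-approximation of it.

**Theorem 4.** *Let $f$ be an ROBP of size at most $s$ over $n$ variables. In deterministic time $s^{O(\log^2n)}\varepsilon^{-O(\log n)}$ we can*

1. *for each variable $x$, either find an assignment showing that $x$ is relevant, or certify that $\Pr[f_{x=0}\ne f_{x=1}]\le\varepsilon$, and*
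2. *either find a violated edge, or certify that $f$ has a monotone $\varepsilon$-approximation.*

**Proof.** Any Boolean combination of $f_{x=0}$ and $f_{x=1}$ has a read-twice program of size $O(s)$: run the first projection, remember its value, and run the second.

For the first part, apply Lemma 5 to their exclusive or. For the second, apply it with tolerance $\varepsilon/n$ to $f_{x=0}\wedge\neg f_{x=1}$, for every $x$. If no satisfying assignment is found, each of the $n$ directions contains at most $(\varepsilon/n)2^{n-1}$ violated edges. The theorem of [12] then applies. □

The decision tree construction of [17] requires exact counts for projections of its input. Exact counting for read-twice programs is NP-hard, as the function $f\wedge\neg g$ in the proof of Proposition 4 shows. Our estimates are enough to replace those counts.

**Theorem 5.** *Given a read-twice program $B$ of size at most $s$, and a number $t$ such that the function of $B$ has a decision tree with at most $t$ nodes, we can find a decision tree with at most $t$ nodes that $\varepsilon$-approximates $B$. The algorithm is deterministic and takes time $n^{O(\log(t/\varepsilon))}s^{O(\log^2n)}$.*

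**Proof.** Let $h=\min\{n,\lceil\log((t+1)/(2\varepsilon))\rceil\}$. By [17, Lemma 3], a $t$-node tree has a $\theta$-approximation with at most $t$ nodes and height at most $\lceil\log((t+1)/(4\theta))\rceil$. Taking $\theta=\varepsilon/2$, and removing repeated tests along paths, we see that some tree with at most $t$ nodes and height at most $h$ is an $(\varepsilon/2)$-approximation of $B$.

Use Theorem 2 to estimate $\mathrm EB_\alpha$ to within $\varepsilon/4$ for all $n^{O(h)}$ partial assignments of at most $h$ variables. These estimates assign an estimated error fraction to each tree of height at most $h$, as a sum over its leaves. The leaves partition the cube, so this sum is within $\varepsilon/4$ of the true error fraction.

The dynamic program *FIND* of [17] uses only the fact that the error is a sum over leaves. It therefore minimizes the estimated error over trees of height at most $h$ and size at most $t$. The true error fraction of its output is at most $\varepsilon/2+2\cdot\varepsilon/4=\varepsilon$. The factor $\varepsilon^{-O(\log n)}$ in the running time is absorbed in $n^{O(\log(t/\varepsilon))}$. □

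## 5. Conclusions

We have shown that the error between two read-once branching programs, or two d-DNNF circuits, can be approximated deterministically in quasi-polynomial time for any inverse polynomial tolerance. The same holds for the acceptance probability of a syntactic read-twice program. Can either be done in polynomial time? In our bound, one logarithm in the exponent comes from the depth of the recursion. The other comes from dividing the tolerance by the number of terms in each expansion.

The method depends on each variable being read only twice. A variable of $Y$ then occurs once in the sampled pair and twice in the doubled network, so the recursion stays within the same class. With three reads, doubling can produce a variable that is read four times. Is there a deterministic quasi-polynomial approximation for the conjunction of three ROBPs with unrelated adaptive orders?

Finally, exact equivalence remains open. Two programs may differ on an exponentially small fraction of their satisfying assignments, and Theorem 3 does not detect this efficiently. A more accurate general estimate of $\sharp(f\wedge g)$ is unlikely to help, since its exact value is NP-hard to compute. An exact test would have to exploit the special structure of the case $f\equiv g$.

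## References

[1] M. Blum, A. Chandra, M. Wegman, Equivalence of free Boolean graphs can be decided probabilistically in polynomial time, Inform. Process. Lett. 10 (1980) 80–82.

[2] A. Borodin, A. Razborov, R. Smolensky, On lower bounds for read-$k$-times branching programs, Comput. Complexity 3 (1993) 1–18.

[3] S. Bova, F. Capelli, S. Mengel, F. Slivovsky, Knowledge compilation meets communication complexity, Proc. IJCAI, 2016.

[4] M. Braverman, G. Cohen, S. Garg, Pseudorandom pseudo-distributions with near-optimal error for read-once branching programs, SIAM J. Comput. 49 (2020).

[5] L. Chen, X. Lyu, A. Tal, H. Wu, New PRGs for unbounded-width/adaptive-order read-once branching programs, Proc. ICALP, 2023.

[6] A. Darwiche, J. Huang, Testing equivalence probabilistically, Tech. Report D-123, Computer Science Department, UCLA, 2002.

[7] A. Darwiche, P. Marquis, A knowledge compilation map, J. Artificial Intelligence Res. 17 (2002) 229–264.

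[8] P. Drineas, R. Kannan, M.W. Mahoney, Fast Monte Carlo algorithms for matrices I: approximating matrix multiplication, SIAM J. Comput. 36 (2006) 132–157.

[9] H. Finner, A generalization of Hölder's inequality and some probability inequalities, Ann. Probab. 20 (1992) 1893–1901.

[10] M.A. Forbes, Z. Kelley, Pseudorandom generators for read-once branching programs, in any order, Proc. FOCS, 2018.

[11] S. Fortune, J. Hopcroft, E.M. Schmidt, The complexity of equivalence and containment for free single variable program schemes, Proc. ICALP, 1978, pp. 227–240.

[12] O. Goldreich, S. Goldwasser, E. Lehman, D. Ron, A. Samorodnitsky, Testing monotonicity, Combinatorica 20 (2000) 301–337.

[13] R. Gurjar, A. Korwar, N. Saxena, T. Thierauf, Deterministic identity testing for sum of read-once oblivious arithmetic branching programs, Comput. Complexity 26 (2017) 835–880.

[14] R. Gurjar, B.L. Volk, Pseudorandom bits for oblivious branching programs, ACM Trans. Comput. Theory 12 (2020).

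[15] R. Impagliazzo, R. Meka, D. Zuckerman, Pseudorandomness from shrinkage, J. ACM 66 (2019).

[16] L.K. Jones, A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training, Ann. Statist. 20 (1992) 608–613.

[17] D. Mehta, V. Raghavan, Decision tree approximations of Boolean functions, Theoret. Comput. Sci. 270 (2002) 609–623.

[18] A. Nagao, K. Seto, J. Teruyama, Satisfiability algorithm for syntactic read-$k$-times branching programs, Theory Comput. Syst. 64 (2020).

[19] L.G. Valiant, S. Skyum, S. Berkowitz, C. Rackoff, Fast parallel computation of polynomials using few processors, SIAM J. Comput. 12 (1983) 641–644.

[20] M. Van den Nest, Simulating quantum computers with probabilistic methods, Quantum Inf. Comput. 11 (2011) 784–812.
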